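\documentclass[a4paper,UKenglish,thm-restate]{lipics-v2021}

\usepackage{algorithm,algpseudocode}

\newcommand{\X}{\mathbf{x}}
\newcommand{\Xpred}{\hat{\mathbf{x}}}
\newcommand{\costalg}{Z^{ALG}}
\newcommand{\errortime}{\varepsilon_{time}}
\newcommand{\errorpos}{\varepsilon_{pos}}
\newcommand{\errorlast}{\varepsilon_{last}}
\newcommand{\MST}{\mathrm{MST}}
\newcommand{\TSP}{\mathrm{TSP}}
\newcommand{\smart}{\textsc{SmartStart}}
\newcommand{\trip}{\textsc{OneTrip}}
\newcommand{\algT}{\textsc{LAR-Trust}}
\newcommand{\algI}{\textsc{LAR-ID}}
\newcommand{\algL}{\textsc{LAR-Last}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{Online TSP with Predictions, in Two Lemmas}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Online algorithms}
\keywords{traveling salesman problem, online algorithms, predictions}

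\begin{document}
\nolinenumbers
\maketitle

\begin{abstract}
Hu, Wei, Li, Chung and Liao gave learning-augmented algorithms for the online
traveling salesman problem (OLTSP) under three prediction models. We derive all
three guarantees from two short lemmas. The only outside result we need is
Christofides' bound, and only for polynomial running time.

The main observation is that a Christofides tour is at most twice as long as a
minimum spanning tree. It follows in a few lines that the classical \smart{}
algorithm, suitably tuned, is $2.5$-competitive in polynomial time with no
prediction at all. This matches what Hu et al.\ obtain from a perfect prediction
of the last arrival time, and improves the prediction-free ratio of about $2.65$.
Our proofs also carry over to the online dial-a-ride problem.
\end{abstract}

\section{Introduction}

An online algorithm has to act before it has seen its whole input. Competitive
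analysis protects it against the worst future, while a learned forecast describes
a likely one. Learning-augmented algorithms, developed for problems such as
caching~\cite{LV}, ski rental and scheduling~\cite{PSK}, aim to profit from the
forecast without losing the protection.

Routing was brought into this framework by Hu et al.~\cite{Hu}, by Bernardini et
al.~\cite{Bern}, and, on the line, by Gouleakis et al.~\cite{GLS}. This study gives
a simpler proof of the main result of Hu et al. We write $Z$ for the optimal
offline cost and $\costalg$ for the online cost, and use three standard criteria.

\begin{definition}[Consistency]
An algorithm is $\alpha$-consistent if $\costalg\le\alpha Z$ whenever the
prediction is exact.
\end{definition}
\begin{definition}[Robustness]
An algorithm is $\beta$-robust if $\costalg\le\beta Z$ whatever the prediction.
\end{definition}
\begin{definition}[Smoothness]
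For continuous $f$ with $f(0)=0$, an $\alpha$-consistent algorithm is
$f(\varepsilon)$-smooth if prediction error $\varepsilon$ implies
$\costalg\le\alpha Z+f(\varepsilon)$.
\end{definition}

\noindent\textbf{The OLTSP.}
Requests appear over time in a metric space, and a server must visit them all and
get home as early as possible. The best possible competitive ratio is~$2$. It is
attained by \textsc{Plan-At-Home}~\cite{Aus} and by \smart~\cite{AKR}. In
polynomial time, Ascheuer et al.~\cite{AKR} obtained
$(7+\sqrt{13})/4\approx2.65$, which Liang et al.~\cite{LLLS} still report as the
best known ratio in 2025.

\medskip
\noindent\textbf{The OLDARP.}
In the online dial-a-ride problem, each request is an item to be carried between
two points. \smart{} is $2$-competitive here as well~\cite{AKR}.

\medskip
\noindent\textbf{The OLTSP with Predictions.}
Hu et al.\ consider three forecasts: an arbitrary request sequence, a sequence
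matched one-to-one with the actual requests, and the last arrival time. Their main
result consists of one guarantee for each. The errors are defined in
Section~\ref{sec:models}, and all comparisons with~\cite{Hu} refer to its arXiv
version.

\begin{theorem}[\cite{Hu}, Theorems 11, 14 and 20]\label{thm:main}
The OLTSP admits the following algorithms.
\begin{enumerate}
\item For a sequence prediction without identity and any $\lambda\in(0,1]$: one
that is $(1.5+\lambda)$-consistent and $(3+2/\lambda)$-robust.
\item For a sequence prediction with identity: one that is
$\min\{3,\,1+(2\errortime+4\errorpos)/Z\}$-competitive.
\item For a prediction of the last arrival time: one that runs in polynomial time
and is $\min\{4,\,2.5+|\errorlast|/Z\}$-competitive.
\end{enumerate}
\end{theorem}

The original proof builds on two online algorithms, \textsc{Plan-At-Home} and
\textsc{Redesign}, and imports the analysis of the former. It adds a device that
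cuts a tour short so that the server is home at a prescribed time. The robustness
in part~1 then takes five cases, and part~3 takes six.

The closest other work is that of Bernardini et al.~\cite{Bern}. In the first
model they obtain consistency $1+\lambda$ and robustness $2+2/\lambda$, together
with an error-dependent bound that we do not pursue. Their framework uses a
competitive algorithm as a subroutine and replans at each unexpected request. It
also assumes a signal that tells the server when the input is finished.

\medskip
\noindent\textbf{Our Contributions.}
We prove Theorem~\ref{thm:main} from a bound on \smart{} started at any time
(Lemma~\ref{lem:smart}) and a bound on following a predicted order
(Lemma~\ref{lem:trust}). We assume no earlier competitive analysis and need no
tour-cutting device. Two of the three parts come out stronger.
\begin{enumerate}
\item Without identity, we insert one extra trip into \smart. The result is
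$\max\{1.5,1+\lambda\}$-consistent and $(2+2/\lambda)$-robust, with no end signal
(Theorem~\ref{thm:nid}).
\item With identity, we keep the algorithm of Hu et al. Their two route
constructions become one inequality, applied in both directions
(Theorem~\ref{thm:id}).
\item For the last arrival time, the prediction can be discarded: \smart{} is
$2.5$-competitive in polynomial time (Theorem~\ref{thm:last}). To our knowledge
this ratio is new.
\end{enumerate}
We also show that the robustness $3$ in part~2 is optimal, where~\cite{Hu} gives a
lower bound of~$2$, and we extend the proofs to the OLDARP.

\section{Preliminaries}\label{sec:prelim}

This section fixes the model, states the first lemma and defines the errors. All
proofs are given in full in the appendices.

\subsection{The OLTSP}

We work in a metric space with distance $d$ and origin $o$, called home, in which
any two points are joined by a shortest path. The input is $\X=(x_1,\dots,x_n)$.
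Request $x_i=(t_i,p_i)$ is revealed at time $t_i$, where
$0\le t_1\le\dots\le t_n$, and asks for a visit to $p_i$ at that time or later. The
server starts at $o$ at time $0$ and has speed at most~$1$. Its cost is the time
from which all requests are served and it stays at home for good. In particular,
$t_n\le Z$.

We count a request as served only when a route planned for it visits it. Let $U_t$
be the set of requests that have arrived by time $t$ and are still unserved. The
server is \emph{idle} when it is at home between routes.

For a set $U$ of requests, let $\TSP(U)$ and $\MST(U)$ be the lengths of a shortest
tour and of a minimum spanning tree on $o$ and the positions in $U$. Deleting an
edge of the tour, or doubling the tree, gives $\MST(U)\le\TSP(U)\le2\MST(U)$.
Christofides' algorithm~\cite{Chr} finds in polynomial time a tour of length at
most $\MST(U)+\TSP(U)/2$. We let $T_U$ be either a shortest tour, and then set
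$\rho=1$, or Christofides' tour, and then set $\rho=1.5$. Since $\TSP(U)\le Z$, in
both cases the length of $T_U$ satisfies
\begin{equation}\label{eq:tour}
|T_U|\le\rho Z\qquad\text{and}\qquad|T_U|\le2\MST(U).
\end{equation}

\noindent\textbf{The \smart{} Algorithm~\cite{AKR}.}
The server postpones a tour until it is short compared with the time elapsed.

\begin{algorithm}[H]
\caption{\smart{} (with waiting parameter $\theta=1+\rho$)}
\begin{algorithmic}[1]
\Require A time $t$ at which the server is idle, and the set $U_t$.
\If{$U_t\ne\emptyset$ and $|T_{U_t}|\le\rho t$}
\State Follow $T_{U_t}$ to its end, ignoring new requests.
\Else
\State Stay at home.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{restatable}{lemma}{lemsmart}\label{lem:smart}
Suppose the server is idle at time $\sigma$ and runs \smart{} from then on.
Whatever it did before, it serves all remaining requests and ends its last tour by
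time $\max\{\sigma,Z\}+\rho Z$.
\end{restatable}

For $\rho=1$ and $\sigma=0$ this is the theorem of Ascheuer et al., and our proof
follows the outline of theirs. For general $\rho$, their ratio is
$\max\{\theta,\rho\theta/(\theta-1),\theta/2+\rho\}$. The new step is to bound the
last tour by the second inequality in~\eqref{eq:tour}. This loses no factor $\rho$
and removes the third term.

\subsection{Prediction Models and Error Measure}\label{sec:models}

A \emph{sequence prediction} is a list $\Xpred$ of requests
$\hat x_i=(\hat t_i,\hat p_i)$, given at time $0$. Let $\hat T$ be an optimal
offline route for $\Xpred$, respecting its arrival times, and let $\hat Z$ be its
cost. \emph{Without identity}, the list has any length. No error is measured, so
smoothness is not at issue. \emph{With identity}, the list has length $n$, and each
$x_i$ arrives labelled with its partner $\hat x_i$. The errors are then
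\[
\errortime=\max_i|\hat t_i-t_i|,\qquad\errorpos=\sum_i d(\hat p_i,p_i).
\]
A \emph{prediction of the last arrival time} is a number $\hat t_n\ge0$, with error
$\errorlast=\hat t_n-t_n$.

\section{Predict a Sequence of Requests}\label{sec:seq}

Parts 1 and 2 of Theorem~\ref{thm:main} do not restrict the running time, so this
section uses shortest tours ($\rho=1$).

\subsection{Sequence Prediction without Identity}\label{sec:nid}

The server runs \smart{} until the input proves large enough to pay for a wrong
prediction. It then trusts the prediction for one trip and goes back to \smart.
Delaying trust in this way is the idea of both~\cite{Hu} and~\cite{Bern}. Combining
it with \smart{} to reach robustness $2+2/\lambda$ is due to~\cite{Bern}.

\begin{algorithm}[H]
\caption{\trip}
\begin{algorithmic}[1]
\Require A sequence prediction $\Xpred$ and $\lambda\in(0,1]$.
\State Run \smart{} until the first time $s$, if any, at which the server is idle,
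$U_s\ne\emptyset$ and $s+|T_{U_s}|\ge\lambda\hat Z$. This test is made before any
tour is started.
\State Discard the predicted requests that equal an actual request already served.
Take a fastest route that serves the other predicted requests, respecting their
arrival times, and returns home. Call this route \emph{the trip}.
\State Run \smart{} from the time $\sigma$ at which the trip ends.
\end{algorithmic}
\end{algorithm}

The trip adds at most $\hat Z$ to the guarantee $2Z$ of \smart, and it is taken
only if $\lambda\hat Z\le2Z$. We obtain the following theorem, which implies part~1
of Theorem~\ref{thm:main}.

\begin{restatable}{theorem}{thmnid}\label{thm:nid}
\trip{} is $\max\{1.5,1+\lambda\}$-consistent and $(2+2/\lambda)$-robust.
\end{restatable}

\subsection{Sequence Prediction with Identity}\label{sec:id}

We begin with the limit of this model. It is not needed for
Theorem~\ref{thm:main}.

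\begin{restatable}{proposition}{proplb}\label{prop:lb}
With identity, no deterministic $1$-consistent algorithm is $\beta$-robust for
$\beta<3$, even on the line.
\end{restatable}

The next two algorithms are those of Hu et al. Let
$\hat x_{(1)},\dots,\hat x_{(n)}$ be the order in which $\hat T$ serves the
predicted requests, and let $x_{(i)}$ be the partner of $\hat x_{(i)}$.

\begin{algorithm}[H]
\caption{\algT}
\begin{algorithmic}[1]
\Require A sequence prediction $\Xpred$ with identity.
\For{$i=1,\dots,n$}
\State Go to $\hat p_{(i)}$, wait until $x_{(i)}$ has arrived, and go to $p_{(i)}$.
\EndFor
\State Go home.
\end{algorithmic}
\end{algorithm}

\begin{restatable}{lemma}{lemtrust}\label{lem:trust}
For any two matched sequences, the cost $C(\Xpred,\X)$ of \algT{} with prediction
$\Xpred$ and input $\X$ is at most $\hat Z+\errortime+2\errorpos$.
\end{restatable}

The proof looks only at the last wait, a standard device also used, for example,
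in~\cite{Bam}. Because the errors are symmetric, the same lemma bounds $\hat Z$ in
terms of $Z$.

\algI{} runs \algT{} until time $t_n$, which it recognises because $n$ is known. It
then takes the faster of two options: continue, or go home and follow
$T_{U_{t_n}}$. This gives part~2 of Theorem~\ref{thm:main}.

\begin{restatable}{theorem}{thmid}\label{thm:id}
\algI{} has cost at most $\min\{3Z,\ Z+2\errortime+4\errorpos\}$.
\end{restatable}

\section{Predict the Last Arrival Time}\label{sec:last}

A server that knows $t_n$ can wait until then and follow Christofides' tour,
finishing by $2.5Z$. Lemma~\ref{lem:smart} gives the same bound without that
knowledge.

\begin{restatable}{theorem}{thmlast}\label{thm:last}
With Christofides' tours, \smart{} runs in polynomial time and is
$2.5$-competitive.
\end{restatable}

Since $2.5\le\min\{4,2.5+|\errorlast|/Z\}$, this proves part~3 and completes the
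proof of Theorem~\ref{thm:main}. It also implies the polynomial-time ratio
$\min\{3.5,2.5+(3.5\errortime+7\errorpos)/Z\}$ of \cite[Corollary~15]{Hu}.

Although it is no longer needed, the algorithm \algL{} of Hu et al.\ also has a
short analysis through spanning trees. Whenever it is idle and $U_t\ne\emptyset$,
this algorithm starts Christofides' tour on $U_t$. It turns home at each new
arrival. A tour that starts before $\hat t_n$ and would end after $\hat t_n$ is cut
short, so that the server reaches home at time $\hat t_n$ along a shortest path.

\begin{restatable}{proposition}{proplast}\label{prop:last}
\algL{} has cost at most $\min\{4Z,\ 2.5Z+|\errorlast|\}$.
\end{restatable}

\section{Extension to the Dial-a-Ride Problem}\label{sec:darp}

As in~\cite{Hu}, the server has unlimited capacity, optimal routes are available,
and $\errorpos$ sums over both pickup and delivery positions.
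Appendix~\ref{app:darp} checks that Lemma~\ref{lem:smart} with $\rho=1$ and
Theorems~\ref{thm:nid} and~\ref{thm:id} keep their bounds. This implies the three
dial-a-ride guarantees of Hu et al. The first is consistency $1.5+\lambda$ with
robustness $3.5+2.5/\lambda$, the second is the bound of Theorem~\ref{thm:id}, and
the third is the ratio $\min\{3.5,2+|\errorlast|/Z\}$.

\section{Conclusion}

One bound on \smart{} handles two of the three prediction models, and one symmetric
inequality handles the other. Hu et al.\ asked whether waiting strategies could
improve their algorithms, and Theorems~\ref{thm:nid} and~\ref{thm:last} show that
they can. We leave open whether a polynomial-time algorithm without predictions
can have a ratio substantially below $2.5$.

\appendix

\section{Missing Proof in Section~\ref{sec:prelim}}

\lemsmart*
\begin{proof}
Let $B=\max\{\sigma,Z\}$. At any time $t\ge B$, all requests have arrived and
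$|T_{U_t}|\le\rho Z\le\rho t$. So the first time from $B$ on that the server is
idle, it starts one last tour on whatever remains. If it is idle at time $B$, it
therefore finishes by $B+\rho Z$.

Otherwise, it is on a tour begun at a time $s$ with $\sigma\le s<B$, and hence
$B=Z$. This tour ends by $(1+\rho)s$. The set $U$ that remains consists of requests
that arrive after $s$. The optimal route visits all of them, and then $o$, during
$[s,Z]$, so $\MST(U)\le Z-s$. By~\eqref{eq:tour} and $\rho\ge1$, the server
finishes by
\[
(1+\rho)s+2(Z-s)\le(1+\rho)Z.\qedhere
\]
\end{proof}

\section{Missing Proofs in Section~\ref{sec:seq}}

\subsection{Missing Proofs in Section~\ref{sec:nid}}

\thmnid*
\begin{proof}
If the trip is never taken, every tour ends before $\lambda\hat Z$, and the cost is
at most $2Z$ by Lemma~\ref{lem:smart}. Both claims follow. So suppose the trip is
taken. The route $\hat T$ delayed by $s$ is a candidate for it, so
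$\sigma\le s+\hat Z$.

\emph{Robustness.} We claim that
\begin{equation}\label{eq:rob}
s+|T_{U_s}|\le2Z\qquad\text{and}\qquad\costalg\le2Z+\hat Z.
\end{equation}
If $s\le Z$, the first inequality follows from~\eqref{eq:tour}, and the second from
Lemma~\ref{lem:smart} applied at time $\sigma\le Z+\hat Z$. If $s>Z$, all requests
have arrived, and an undisturbed \smart{} would start $T_{U_s}$ at once.
Lemma~\ref{lem:smart}, applied to that run from time $0$, gives the first
inequality. Our server instead tours a subset of $U_s$ at time
$\sigma\le s+\hat Z$, which gives the second. Since
$\lambda\hat Z\le s+|T_{U_s}|$, \eqref{eq:rob} yields
$\costalg\le(2+2/\lambda)Z$.

\emph{Consistency.} Let $\Xpred=\X$. The trip serves everything that remains, so
$\costalg\le\sigma$. If $s\le\lambda Z$, then $\sigma\le(1+\lambda)Z$. Suppose
$s>\lambda Z$. All earlier tours ended before $\lambda Z$, so the server was idle
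during $[\lambda Z,s)$. By the choice of $s$, the set $U_t$ was empty throughout
that interval. Thus every remaining request arrives at time $s$ or later, and
$\hat T$ serves it during $[s,Z]$. Like every point of $\hat T$, the position of
$\hat T$ at time $s$ is within $Z/2$ of home. Walking there and copying the rest of
$\hat T$ is a candidate for the trip. Hence $\sigma\le s+Z/2+(Z-s)=1.5Z$.
\end{proof}

\begin{remark}
The introduction of~\cite{Hu} quotes consistency $1+\lambda$, whereas its
Theorem~11 states $1.5+\lambda$. Our proof gives the smaller figure if the clock
stops as soon as the server is home with all requests served, as in~\cite{Bern}.
Drop the test $U_s\ne\emptyset$, so that $s\le\lambda\hat Z$ always holds. The
robustness proof is unaffected: if $s>Z$ and $U_s=\emptyset$, then \smart{} has
already finished.
\end{remark}

\subsection{Missing Proofs in Section~\ref{sec:id}}

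\proplb*
\begin{proof}
Let $\Xpred=((0,-\frac12),(1,1),(\frac52,-\frac12))$. The route
$0\to1\to-\frac12\to0$ has cost $3$. Any route of cost at most $3$ is at $-\frac12$
at time $\frac52$, and so must serve the second request exactly at time $1$. A
$1$-consistent server therefore moves right at full speed during $[0,1]$. The input
$\X=((0,-\frac12),(1,0),(1,0))$ looks the same before time $1$ and has $Z=1$. On
this input the server is at $1$ at time $1$ and has yet to visit $-\frac12$, so its
cost is at least $3$.
\end{proof}

\lemtrust*
\begin{proof}
Put $\hat p_{(0)}=o$ and $t_{(0)}=\hat t_{(0)}=0$. Let $k$ be the last index at
which the server waits, or $0$ if it never waits. Let $L$ be the length of the path
$\hat p_{(k)},\dots,\hat p_{(n)},o$. The route $\hat T$ visits these points in
order, starting no earlier than $\hat t_{(k)}$, so $\hat t_{(k)}+L\le\hat Z$. From
time $t_{(k)}$ on, the server follows this path without waiting, with each
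$p_{(i)}$ inserted after $\hat p_{(i)}$. An insertion adds at most
$2d(\hat p_{(i)},p_{(i)})$. Hence
\[
C(\Xpred,\X)\le t_{(k)}+L+2\errorpos\le\hat Z+\errortime+2\errorpos.\qedhere
\]
\end{proof}

\thmid*
\begin{proof}
Let $D=\errortime+2\errorpos$, which is symmetric in $\X$ and $\Xpred$. Continuing
has cost
\[
C(\Xpred,\X)\le\hat Z+D\le C(\X,\Xpred)+D\le Z+2D.
\]
The outer inequalities are Lemma~\ref{lem:trust}. The middle one holds because
$C(\X,\Xpred)$ is the cost of a feasible route for $\Xpred$. At time $t_n$ the
server is within distance $t_n$ of home, so the other option has cost at most
$2t_n+Z\le3Z$. Both costs are known at time $t_n$, and the server takes the
smaller.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:last}}

\thmlast*
\begin{proof}
Apply Lemma~\ref{lem:smart} with $\sigma=0$ and $\rho=1.5$. A tour needs to be
computed only when a request arrives or a tour ends, which happens at most $2n$
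times.
\end{proof}

\proplast*
\begin{proof}
Each edge $ab$ of a tour lies on the closed walk $o,a,b,o$, of length at most $Z$.
So the server is always within $Z/2$ of home. It is also at home at time
$\hat t_n$. After the last arrival it therefore reaches home at a time
$h\le t_n+\min\{Z/2,|\errorlast|\}$. Its last tour starts at $h$ or at $\hat t_n$,
hence by $t_n+|\errorlast|$, and ends by $2.5Z+|\errorlast|$.

If the tour started at $h$ is not cut, it ends by $h+1.5Z\le3Z$. If it is cut at
time $c$ with length $R$ left, then $c+R\le3Z$, and the server is home by $c+Z/2$.
The unused path connects the remaining requests to $o$, so Christofides' tour on
them has length at most $R+Z/2$. The cost is at most $c+R+Z\le4Z$.
\end{proof}

\section{The Learning-Augmented Dial-a-Ride Problem}\label{app:darp}

Let $T_U$ now be a shortest closed route from $o$ that transports the items of $U$,
ignoring arrival times.

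The proof of Lemma~\ref{lem:smart} with $\rho=1$ needs two bounds. The first,
$|T_U|\le Z$, is clear. The second is $|T_U|\le2(Z-s)$ when all of $U$ arrives
after time $s\le Z$. At time $s$ the optimal server is within $Z-s$ of home.
Walking to its position and copying the rest of its route proves this bound.

The proof of Theorem~\ref{thm:nid} is unchanged. On the trip, the server picks up
an item only if its request equals the predicted one being served. It therefore
returns empty.

For Lemma~\ref{lem:trust}, treat each request as two stops, both with the arrival
time of the request. The route $\hat T$ puts each pickup before its delivery, so
\algT{} on these $2n$ stops is feasible, and the proof applies as written. For the
second option in Theorem~\ref{thm:id}, the server goes home with its load and
retraces an optimal route for $\X$ without waiting. As capacity is unlimited, this
completes all deliveries by time $2t_n+Z\le3Z$.

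\end{document}
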